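# REACHING GOALS BY A DEADLINE: A PROOF BY THE CAUCHY–SCHWARZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a short proof of Browne's theorem on the largest probability with which an investor, whose wealth must stay non-negative, can reach a goal by a deadline. The market has a bond and $n$ stocks, with bounded deterministic coefficients, invertible volatility, and a non-vanishing, square-integrable market price of risk. A change of variable turns any policy into a control of $L^2$-norm at most one, and the Cauchy–Schwarz inequality then gives the sharp bound. The case of equality gives Browne's policy and its wealth process. The policy is optimal whenever it is admissible, as it is when the growth-optimal weights are square integrable. The proof uses no Bellman equation, change of measure, Neyman–Pearson lemma, duality or martingale representation.

*Keywords:* Goal problems; stochastic control; portfolio theory; martingales; digital options

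2020 Mathematics Subject Classification: Primary 91G10; Secondary 93E20; 60G44

## 1. Introduction

An investor who needs a given sum on a given date may choose to maximize the probability of having it. For a single favorable investment opportunity this problem was solved by Kulldorff [9], and by another method by Heath [8]. Browne [4, Theorem 3.1] treated several stocks and a bond with time-dependent coefficients. He showed that an investor holding a fraction $z$ of the discounted goal can succeed with probability $\Phi(\Phi^{-1}(z)+s)$ and no more. Here $\Phi$ is the standard normal distribution function, and $s$ is the $L^2$-norm of the market price of risk over the remaining time. The optimal policy replicates a digital option.

Browne's proof checks a candidate against the Hamilton–Jacobi–Bellman equation, and uses martingale representation to deal with the discontinuity at the deadline. The simplest proofs known to us instead reduce the question to a static problem about terminal payoffs and their prices. That problem is solved by the Neyman–Pearson lemma in Heath's argument (see [4, Appendix]) and in Föllmer and Leukert [6], and by duality in Spivak and Cvitanić [10]. For approaches through quantiles and rearrangement, see [7] and [2].

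In this paper we do without prices and the static problem. We show that the Itô computation which replicates the digital option also rules out every better policy. Applied to an arbitrary wealth process, it produces a process of total quadratic variation at most one, whose accumulated drift is therefore at most $s$. If we give the investor all of $s$ at the outset and remove the drift, we obtain a bounded martingale that dominates the investor's position on every path. Its initial value is the desired bound.

The change of variable has precedents in Gaussian analysis. Borell [3] applied $\Phi^{-1}$ to solutions of the heat equation to prove Ehrhard's inequality. The closest device to ours is in van Handel's stochastic version of that argument [11, Section 2], which uses an exponential discount factor of the same form. Eldan [5] also obtains sharp Gaussian inequalities by comparing $[0,1]$-valued martingales with the one generated by a half-space. The latter is a special case of Bass's construction [1], and is the usual price process of a digital option. What we believe to be new is the pathwise comparison of Section 5.2 as a solution of the goal problem.

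Section 2 sets out the model and Section 3 states the theorem. Section 4 compares our argument with the earlier ones, and Section 5 contains the proof. Section 6 deals with an integrability condition that is left implicit in [4].

## 2. The model

Let $W$ be a standard $n$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. The bond earns interest at rate $r(u)$, and the stock prices satisfy

$$dS_i(u)=S_i(u)\Big[\mu_i(u)\,du+\sum_{j=1}^n\sigma_{ij}(u)\,dW^{(j)}_u\Big],\qquad i=1,\dots,n.$$

The coefficients are deterministic, measurable and bounded, and $\sigma(u)$ is invertible. With a prime denoting transposition, the market price of risk and the growth-optimal weights are

$$\theta=\sigma^{-1}(\mu-r\mathbf 1),\qquad \pi=(\sigma')^{-1}\theta .$$

Fix a deadline $T$ and a goal $b>0$, and put

$$R(u,T)=\exp\Big\{-\int_u^T r(v)\,dv\Big\},\qquad s(u)=\Big(\int_u^T|\theta(v)|^2\,dv\Big)^{1/2}.$$

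We assume that $s(0)<\infty$, as the formulas of [4] presuppose. Browne takes $\theta$ to have positive components. We need only $\theta(u)\ne0$ for all $u$.

A policy $f$ specifies the amounts of money held in the stocks. Starting from $X^f_t=x\ge 0$ at a time $t<T$, it generates the wealth

$$dX^f_u=r(u)X^f_u\,du+f_u'\sigma(u)\,(dW_u+\theta(u)\,du).\tag{2.1}$$

As in [4], $f$ is *admissible* if it is progressively measurable, $\int_t^T|f_u|^2du<\infty$ almost surely, and $X^f\ge0$.

It is convenient to measure wealth as a fraction of the discounted goal, so we set

$$H_u=\frac{X^f_u}{bR(u,T)},\qquad h_u=\frac{\sigma(u)'f_u}{bR(u,T)},\qquad z=\frac{x}{bR(t,T)}.$$

Then (2.1) is equivalent to

$$dH=h'(dW+\theta\,du),\qquad H_t=z,\tag{2.2}$$

and the goal is met exactly when $H_T\ge1$.

Until Section 6 we also assume that

$$\int_0^T|\pi(u)|^2\,du<\infty,\tag{2.3}$$

which is automatic if $\sigma^{-1}$ is bounded. Its only role is to make Browne's policy admissible.

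## 3. The maximal probability of reaching the goal

Let $V(t,x;b)$ be the supremum of $P(X_T^f\ge b)$ over admissible policies started from wealth $x$ at time $t$. A policy is *optimal* if it attains this supremum.

**Remark on notation.** We write $\phi=\Phi'$, and use the conventions $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(z)=\infty$ for $z\ge1$, and $\phi(\pm\infty)=0$.

**Theorem 3.1** (Browne [4]). *In the model of Section 2, including (2.3), for all $0\le t<T$ and $x\ge0$,*

$$V(t,x;b)=\Phi\Big(\Phi^{-1}\Big(\frac{x}{bR(t,T)}\Big)+s(t)\Big).\tag{3.1}$$

*The feedback policy which, at time $u<T$ and with wealth $y$, invests*

$$f^*_u(y;b)=\frac{\pi(u)}{s(u)}\;bR(u,T)\;\phi\Big(\Phi^{-1}\Big(\frac{y}{bR(u,T)}\Big)\Big)\tag{3.2}$$

*is admissible and optimal.*

### 3.1. The optimal wealth process

The proof also gives the representation of the optimal wealth in [4, Corollary 3.2], from any starting time.

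**Corollary 3.2.** *Under the same assumptions, let $0<z<1$ and put*

$$G_u=s(t)\,\Phi^{-1}(z)+\int_t^u\theta'(dW+\theta\,dv).\tag{3.3}$$

*Then the wealth under $f^*$ is*

$$X^*_u=bR(u,T)\,\Phi\big(G_u/s(u)\big)\quad(t\le u<T),\qquad X^*_T=b\,1_{\{G_T>0\}}.$$

**Remark 3.1.** The logarithm of the terminal value of the growth-optimal portfolio is $\int_t^T\theta'dW$ plus a constant, and so is $G_T$. Thus $X_T^*$ is the payoff of a digital option on that portfolio, as Browne observed.

## 4. Connections with the earlier proofs

A complete proof of Theorem 3.1 by the static method has the following steps.

1. Introduce the risk-neutral measure, or its density.
2. Prove a budget inequality for all admissible terminal wealths.
3. Show that the best affordable success event is a level set of the density.
4. Find the level from the budget, and evaluate the probability of that event under the original measure.
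5. Replicate the resulting digital option by Itô's formula, and check that the policy is admissible.

Any proof that identifies (3.2) and its wealth process needs some form of step 5. We keep that step, and state its calculation as Lemma 5.1. Steps 1–4 are replaced by the same lemma and the Cauchy–Schwarz inequality, together with a truncation that keeps $\Phi^{-1}$ finite.

There is then only one probability measure, and no multiplier to determine. In contrast with the Bellman method, there is also no candidate value function to guess or differentiate. From stochastic analysis we use only Itô's calculus and the fact that a bounded local martingale is a martingale.

## 5. Proof of Theorem 3.1

If $z\ge1$, then (3.2) holds only the bond and reaches the goal with certainty. We therefore assume that $0\le z<1$. Quadratic variations $\langle\cdot\rangle$ are counted from time $t$.

### 5.1. A change of variable

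**Lemma 5.1.** *Let $Y$ be a continuous semimartingale, and let $\rho=\exp\{-\frac12\langle Y\rangle\}$. Then*

$$d(\rho Y)=\frac{\rho}{\phi(Y)}\,d\Phi(Y),\qquad\langle\rho Y\rangle=1-\rho^2.$$

*Proof.* We have $d\rho=-\frac12\rho\,d\langle Y\rangle$ and $\phi'(y)=-y\phi(y)$. By Itô's formula, both sides of the first identity therefore equal $\rho\,(dY-\frac12Y\,d\langle Y\rangle)$. For the second, $d\langle\rho Y\rangle=\rho^2d\langle Y\rangle=-d(\rho^2)$ and $\rho_t=1$. ∎

### 5.2. The upper bound

Take any admissible policy. Moving all wealth into the bond when $H$ first reaches $1$ preserves admissibility and cannot lower the probability of success. So we may assume that $0\le H\le1$.

Fix $0<\varepsilon<\frac12$, and apply the lemma to the bounded continuous semimartingale

$$Y=\Phi^{-1}\big(\varepsilon+(1-2\varepsilon)H\big).$$

By (2.2), with $\eta=(1-2\varepsilon)\rho h/\phi(Y)$, it gives

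$$d(\rho Y)=\eta'(dW+\theta\,du),\qquad\int_t^T|\eta|^2\,du=1-\rho_T^2\le1 .$$

The Cauchy–Schwarz inequality now bounds the accumulated drift on every path:

$$D_u:=\int_t^u\eta'\theta\,dv\le s(t),\qquad t\le u\le T.\tag{5.1}$$

Hence

$$Z:=Y+\frac{s(t)-D}{\rho}\qquad\text{satisfies}\qquad Z\ge Y,\qquad d(\rho Z)=\eta'dW .$$

Since $Z-Y$ is continuous and of finite variation, $\langle Z\rangle=\langle Y\rangle$, and the lemma applies to $Z$ with the *same* $\rho$. It gives $d\Phi(Z)=\rho^{-1}\phi(Z)\,\eta'dW$. Thus $\Phi(Z)$ is a bounded local martingale, and

$$(1-\varepsilon)P(H_T=1)\le E\,\Phi(Y_T)\le E\,\Phi(Z_T)=\Phi(Z_t)=\Phi\big(Y_t+s(t)\big).$$

As $\varepsilon\downarrow0$ we have $Y_t\to\Phi^{-1}(z)$, and therefore

$$P(X^f_T\ge b)\le\Phi\big(\Phi^{-1}(z)+s(t)\big).\tag{5.2}$$

When $z=0$ the bound is zero, which settles that case.

### 5.3. Attaining the bound

Let $0<z<1$. Equality in (5.1) at time $T$ calls for $\eta=\theta/s(t)$. With $G$ as in (3.3), we accordingly define

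$$Y_u=G_u/s(u),\qquad t\le u<T.$$

For this process $d\langle Y\rangle=|\theta|^2s^{-2}du=-2\,d\log s$, so that $\rho_u=s(u)/s(t)$ and $\rho Y=G/s(t)$. The lemma, applied on compact subintervals of $[t,T)$, gives

$$d\Phi(Y_u)=\frac{\phi(Y_u)}{s(u)}\,\theta'(dW+\theta\,du),\qquad\Phi(Y_t)=z .$$

By (2.2), $X^*_u=bR(u,T)\Phi(Y_u)$ is the wealth generated on $[t,T)$ by the policy

$$bR(u,T)\,\frac{\phi(Y_u)}{s(u)}\,\pi(u)=f^*_u(X^*_u;b).\tag{5.3}$$

The variable $G_T$ is normal, with mean $s(t)\Phi^{-1}(z)+s(t)^2$ and variance $s(t)^2>0$. In particular $G_T\ne0$ almost surely. As $u\uparrow T$, therefore, $Y_u\to\pm\infty$ according to the sign of $G_T$, and

$$\frac{\phi(Y_u)}{s(u)}=\frac{Y_u\,\phi(Y_u)}{G_u}\longrightarrow0 .$$

So on almost every path, (5.3) is $\pi$ times a bounded function. It is square integrable by (2.3), and its wealth is non-negative, so it is admissible.

By continuity of wealth, $X_T^*=b\,1_{\{G_T>0\}}$. Finally,

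$$P(X_T^*\ge b)=P(G_T>0)=\Phi\big(\Phi^{-1}(z)+s(t)\big).$$

Together with (5.2), this proves Theorem 3.1 and Corollary 3.2. ∎

**Remark 5.1.** For $0<z<1$, the rule (3.2) determines the wealth uniquely. Given any solution $H$ of the feedback equation, put $Y=\Phi^{-1}(H)$ until $H$ leaves $(0,1)$. Then $d\langle Y\rangle=|\theta|^2s^{-2}du$, so $\rho_u=s(u)/s(t)$, and the lemma gives $\rho Y=G/s(t)$. Hence $H_u=\Phi(G_u/s(u))$ up to the exit time, which consequently cannot precede $T$.

**Remark 5.2.** Section 5.2 does not use the fact that $\theta$ is deterministic. If $\theta$ in (2.2) is progressively measurable and $\int_t^T|\theta|^2du\le c^2$ almost surely, for a constant $c\ge0$, then (5.2) holds with $c$ in place of $s(t)$.

## 6. Nearly singular volatility

Condition (2.3) is not stated in [4], but without some such condition the policy (3.2) need not be admissible. For example, take $n=1$, $r=0$ and $\mu(u)=\sigma(u)=|u-T/2|$, redefined to be $1$ at $u=T/2$. Then $\theta=1$ and $\pi=1/\sigma$. For $t<T/2$ and $0<z<1$, the process (5.3) fails to be square integrable near $T/2$. The next result shows that this is the only obstruction.

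**Proposition 6.1.** *In the model of Section 2 without (2.3), formula (3.1) still holds, and the policy (3.2) is optimal whenever it is admissible.*

*Proof.* We used (2.3) only to check admissibility in Section 5.3. This gives the second assertion, the upper bound, and the cases $z=0$ and $z\ge1$.

For $0<z<1$ and $k\ge1$, set

$$w_k=\min(1,k/|\pi|),\qquad\theta_k=w_k\theta,\qquad s_k(u)=\Big(\int_u^T|\theta_k|^2dv\Big)^{1/2}.$$

Repeat Section 5.3 with

$$G_u=s_k(t)\Phi^{-1}(z)+\int_t^u\theta_k'(dW+\theta\,dv),\qquad Y_u=G_u/s_k(u).$$

The resulting policy is $bR\,\phi(Y)\,w_k\pi/s_k$, which is admissible because $|w_k\pi|\le k$. Since $\theta_k'\theta\ge|\theta_k|^2$, its probability of success is

$$\Phi\Big(\Phi^{-1}(z)+\frac1{s_k(t)}\int_t^T\theta_k'\theta\,du\Big)\ge\Phi\big(\Phi^{-1}(z)+s_k(t)\big).$$

By monotone convergence $s_k(t)\uparrow s(t)$, and (3.1) follows. ∎

## References

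[1] BASS, R. F. (1983). Skorokhod imbedding via stochastic integrals. In *Séminaire de Probabilités XVII* (Lecture Notes in Math. **986**). Springer, Berlin, pp. 221–224.

[2] BERNARD, C., MORAUX, F., RÜSCHENDORF, L. AND VANDUFFEL, S. (2015). Optimal payoffs under state-dependent preferences. *Quant. Finance* **15**, 1157–1173.

[3] BORELL, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337**, 663–666.

[4] BROWNE, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Prob.* **31**, 551–577.

[5] ELDAN, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* **201**, 561–624.

[6] FÖLLMER, H. AND LEUKERT, P. (1999). Quantile hedging. *Finance Stoch.* **3**, 251–273.

[7] HE, X. D. AND ZHOU, X. Y. (2011). Portfolio choice via quantiles. *Math. Finance* **21**, 203–231.

[8] HEATH, D. (1993). A continuous time version of Kulldorff's result. Unpublished manuscript, cited here as described in [4].

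[9] KULLDORFF, M. (1993). Optimal control of favorable games with a time limit. *SIAM J. Control Optim.* **31**, 52–69.

[10] SPIVAK, G. AND CVITANIĆ, J. (1999). Maximizing the probability of a perfect hedge. *Ann. Appl. Prob.* **9**, 1303–1328.

[11] VAN HANDEL, R. (2018). The Borell–Ehrhard game. *Prob. Theory Relat. Fields* **170**, 555–585.
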